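# Smooth Graph Neural Networks Are Determined by One Edge: Sharp Limits on Bridging GNNs and MLPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Propagational MLP (PMLP) is trained on isolated nodes and then run with message passing. We ask how many nodes are needed before the behavior of a set of weights on small graphs fixes its behavior on all graphs. We consider networks with $L$ layers of width $m$ and weighted-average aggregation, where each layer may use its own edge weights.

For every analytic activation of subquadratic growth, including GELU, SiLU and softplus, **two nodes suffice at every depth and width**. For softplus, one node does not. Consequently, a student with $p$ parameters that fits a teacher on $p+1$ random one-edge examples almost surely agrees with it on every graph.

For ReLU, the number of nodes is $1$ at depth two, $\log_2m+O(1)$ at depth three, and $\Theta(m^{L-3})$ at each depth $L\ge4$. No continuous activation has a larger order of growth. If every ReLU neuron changes sign on isolated nodes, the number falls to $(1+o(1))(\log_2m)^{L-2}$, which is again sharp.

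## 1 Introduction

Yang et al. (2023) introduced PMLPs, which are trained as *Multi-Layer Perceptrons* (MLPs) and evaluated as *Graph Neural Networks* (GNNs). They found that PMLPs often match GNNs trained with the graph. This is surprising, because the training loss sees the weights only through the function they compute on a single node.

Their theory treats two layers, where that function does determine the PMLP. With three layers it need not: a softplus MLP can be constant while its PMLP is not. This leads to our question.

> *If two sets of weights give the same predictions on all graphs with at most $N$ nodes, how large must $N$ be to force the same predictions on every graph?*

We call the least such $N$ the *determining size*. Training without the graph corresponds to $N=1$.

### 1.1 Theoretical Results and Implications

**Table 1:** Determining size for fixed depth $L$ and growing width $m$.

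| Activation | $L=2$ | $L=3$ | $L\ge4$ |
|---|---|---|---|
| Analytic, subquadratic | $1$ | $\le2$ | $\le2$ |
| Softplus | $1$ | $2$ | $2$ |
| ReLU, every neuron changes sign | $1$ | $(1+o(1))\log_2m$ | $(1+o(1))(\log_2m)^{L-2}$ |
| ReLU | $1$ | $\log_2m+O(1)$ | $\Theta(m^{L-3})$ |
| Any continuous | $1$ | $\le(1+o(1))\log_2m$ | $O(m^{L-3})$ |

**∘ Result 1: One edge determines a smooth GNN.** For an analytic activation, two nodes suffice at all depths and widths exactly when one hidden layer cannot represent $t\mapsto t^2$ (Theorem 3). The weights need not be generic.

**∘ Result 2: ReLU networks can hide behavior from small graphs.** At depth three and width 64, the determining size is 8 or 9. At depth six and width 256, it is at least 74,088 (Theorem 7). Polynomial growth requires neurons that never change sign in the MLP (Theorem 8).

### 1.2 Practical Significance

**∘ Size generalization without regularization.** In the noiseless teacher–student setting with a standard smooth activation, every student that fits enough random one-edge examples is correct on graphs of all sizes (Corollary 4).

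**∘ Message passing as an identification tool.** One edge identifies the hidden neurons of a smooth network up to order and sign. This holds even for softplus, where the MLP function does not identify them (Corollary 5).

## 2 Background and Model Formulation

### 2.1 Networks and Test Graphs

Fix a continuous activation $\sigma:\mathbb R\to\mathbb R$. A *network* $F$ of depth $L$ consists of affine maps $A_1,\dots,A_L$, with input in $\mathbb R^d$ and scalar output. Its *width* is its largest hidden dimension.

A *test graph* $G$ of depth $L$ with $N$ nodes consists of features $x_1,\dots,x_N\in\mathbb R^d$, row-stochastic $N\times N$ matrices $P_1,\dots,P_L$, and a root $o$. Starting from $h^{(0)}_v=x_v$, set

$$
z^{(l)}_u=A_l\Big(\sum_vP_l(u,v)\,h_v^{(l-1)}\Big),\qquad h^{(l)}_u=\sigma(z^{(l)}_u),\qquad F(G)=z_o^{(L)}. \tag{1}
$$

On one node, (1) is the MLP. For an averaging matrix $P$, it also contains the three models of Yang et al. (2023):

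| Model | Matrices |
|---|---|
| PMLP$_{GCN}$ | $P_1=\dots=P_L=P$ |
| PMLP$_{SGC}$ | $P_1$ is a power of $P$, and the others are $I$ |
| PMLP$_{APP}$ | $P_L$ is a power of $P$, and the others are $I$ |

### 2.2 The Determining Size

Two networks of the same depth are *equivalent* if they agree on all test graphs. This coincides with equality as ordinary GNNs.

**Proposition 1.** *Two networks are equivalent if and only if their PMLP$_{GCN}$ models, with the mean over closed neighborhoods, agree on all finite simple undirected graphs with all features.*

The *determining size* $N_\sigma(L,m)$ is the least $N$ with the following property, in every input dimension: two networks of depth $L$ and width at most $m$ that agree on all test graphs with at most $N$ nodes are equivalent.

**Remark (shared matrices).** Taking one copy of the nodes for each level $0,\dots,L$ realizes any $N$-node test graph with a single matrix on $(L+1)N$ nodes. Requiring $P_1=\dots=P_L$ therefore preserves our lower bounds and multiplies our upper bounds by at most $L+1$.

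**Remark (edge weights are necessary).** For unweighted graphs, ReLU admits no bound in terms of width. Take two depth-three networks of width two. Their first layers clip $x$ to $[0,1]$ and to $[\frac12,1]$, respectively. Their second layers apply $\mathrm{ReLU}(t-1+\delta)$, with $\delta=1/(2n)$.

For a uniform average over at most $n$ nodes, either the clipped values coincide or both second layers vanish. If weight $\delta$ is put on $x=0$ and the rest on $x=1$, they output $0$ and $\delta/2$.

## 3 Theoretical Insights on Determining a GNN

All proofs are in the appendices.

### 3.1 MLP vs. PMLP: One Node

**Proposition 2.** *For every $\sigma$, $N_\sigma(2,m)=1$. For softplus, $\sigma(t)=\log(1+e^t)$, and every $L\ge3$, some network of width four is constant on one node and nonconstant on two nodes.*

At depth two, every PMLP prediction is thus a property of the learned function. At greater depth it can depend on how that function is represented.

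### 3.2 Analytic Activations: Two Nodes

Let $\mathcal S_\sigma$ be the linear span of the constants and the functions $t\mapsto\sigma(at+b)$.

Fix any $x_0\in\mathbb R^d$. The *probe* with parameters $(x,\lambda)\in\mathbb R^d\times[0,1]^L$ is a test graph with two nodes:

- The anchor has feature $x_0$ and aggregates only itself.
- The root has feature $x$. In layer $l$ it gives weight $\lambda_l$ to itself and $1-\lambda_l$ to the anchor.

**Theorem 3.** *Let $\sigma$ be real analytic on $\mathbb R$.*

*(a) If $t^2\notin\mathcal S_\sigma$, then two networks of the same depth and any widths that agree on all probes are equivalent. In particular, $N_\sigma(L,m)\le2$ for all $L$ and $m$.*

*(b) If $t^2\in\mathcal S_\sigma$, then for every $L\ge2$ we have $N_\sigma(L,m)\ge L-1$ for all sufficiently large $m$.*

**Implications.** Part (a) applies whenever $\sigma(t)=o(t^2)$ as $|t|\to\infty$. This includes sigmoid, tanh, softplus, SiLU, GELU, Mish and cosine. By Proposition 2, the bound is attained for softplus.

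A probe can also be realized by PMLP$_{GCN}$ on one fixed directed graph with $L+2$ nodes. Take the anchor and a chain $0,1,\dots,L$. Node $0$ has feature $x$ and aggregates itself. Node $l\ge1$ gives weight $\lambda_l$ to node $l-1$ and the rest to the anchor. The root is node $L$.

**Corollary 4.** *Let $\sigma$ be as in Theorem 3(a).*

*(a) Fix a teacher of depth $L$ and a student architecture of depth $L$ with $p$ parameters. Draw $p+1$ probes independently from any distribution with a density. Almost surely, every student that fits the teacher on these probes is equivalent to it.*

*(b) Fix $d,L,m$ and a bound on the parameters, and restrict all features, including $x_0$, to the unit ball. There are $C,\alpha>0$ such that all pairs of such networks satisfy*

$$
\sup_{\text{all }G}|F(G)-F'(G)|\le C\Big(\sup_{\text{probes }G}|F(G)-F'(G)|\Big)^{\alpha}.
$$

Call a network *reduced* if every hidden neuron has nonzero incoming and outgoing weight vectors, and no two neurons in a layer have the same incoming affine map up to sign.

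**Corollary 5.** *Let $\sigma$ be sigmoid, tanh, softplus, SiLU or GELU. If two reduced networks of the same depth agree on all probes, then in each hidden layer their pre-activations coincide on all test graphs, up to order and sign.*

### 3.3 ReLU and General Activations: Many Nodes

**Theorem 6.** *For every continuous $\sigma$, as $m\to\infty$,*

$$
N_\sigma(3,m)\le\log_2m+O(\log\log m),\qquad N_\sigma(L,m)\le(2+o(1))(2m)^{L-3}\quad\text{for fixed }L\ge4.
$$

*The error terms do not depend on $\sigma$.*

Carathéodory's theorem alone gives $O(m^{L-2})$. Theorem 6 lowers the exponent by one, and ReLU shows that no further improvement is possible.

**Theorem 7.** *For $m\ge11$,*

$$
\lfloor\log_2m\rfloor+2\le N_{\rm ReLU}(3,m)\le\lfloor\log_2m\rfloor+3.
$$

*For $L\ge4$, $s=L-3$ and $m\ge5s$,*

$$
N_{\rm ReLU}(L,m)\ge\Big\lfloor\frac{m-s}{2s}\Big\rfloor^{s}.
$$

Call a ReLU network *switching* if every hidden pre-activation takes both positive and negative values on one-node graphs. This is a property of the MLP alone. Let $N^{\rm sw}(L,m)$ be the determining size when both networks are required to be switching.

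**Theorem 8.** *For every $L\ge3$, $N^{\rm sw}(L,m)\le(\lfloor\log_2m\rfloor+3)^{L-2}$. For fixed $L\ge3$, as $m\to\infty$,*

$$
N^{\rm sw}(L,m)=(1+o(1))(\log_2m)^{L-2}.
$$

**Implications.** The lower bounds exhibit two ways for a ReLU network to hide behavior. In the first, active neurons cancel on all small graphs. Each additional hidden input then doubles the number of neurons in a gate, which gives the logarithms. In the second, a neuron stays inactive until a large structure appears, which gives the polynomial growth.

Either construction can be added in parallel to a trained MLP. It changes neither the MLP nor any of the three PMLP variants on smaller graphs.

## 4 Related Works

**Connection between MLPs and GNNs.** Yang et al. (2023) analyze the extrapolation of two-layer PMLPs at infinite width, and Yang et al. (2024) revisit PMLPs through training dynamics. Han et al. (2023) initialize GNNs with trained MLP weights. These works motivate our question, but do not bound the size of graphs that determine a finite network.

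**Size generalization.** The closest negative result is due to Yehudai et al. (2021). For ReLU networks with sum aggregation, they construct weights that fit the training graphs and fail on unseen local patterns. Theorems 6–8 give, for averaging, the sharp relation between width and the size at which such a failure can first appear. Theorem 3 shows that it cannot remain exactly hidden for standard smooth activations.

On the positive side, Nerem et al. (2025) obtain extrapolation for shortest paths through sparsity regularization. Wittig et al. (2026) give sufficient conditions for learning algorithms from small instances. Corollary 4 covers every teacher in our model and uses no regularizer.

**Identifiability of MLPs.** Sussmann (1992), Fefferman (1994), and Vlačić and Bölcskei (2021) recover tanh and related networks from their functions, up to symmetries. The deep results use complex singularities of the activation. Theorem 3(a) assumes nothing about singularities, and Proposition 2 shows that it is false without the edge. Mixing two hidden representations also appears as a training device in Verma et al. (2019).

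**Techniques.** Several ingredients have earlier sources:

- Independence of high powers goes back to Newman and Slater (1979).
- The dimension count in Corollary 4 follows the idea of Sontag (2002).
- Lemma 11 is classical; see Diaconis and Shahshahani (1984).
- The halving step is the usual argument for small teaching sets; see Doliwa et al. (2014).
- The polynomial case of Theorem 6 uses the partial-derivative argument of Forbes and Shpilka (2013).
- The last construction in Appendix F adapts the idea behind modal formulas that force large models (Halpern and Moses, 1992).

## 5 More Discussions and Conclusion

**Current Limitations and Outlooks.** Our results concern what exact predictions determine. They do not show that gradient descent finds an interpolating student, and we report no experiments.

The constants in Corollary 4(b) are not explicit and must depend on the parameter bound. Indeed, rescaled softplus converges uniformly to ReLU, so large weights can imitate Theorem 7 with arbitrary accuracy.

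We treat only row-stochastic aggregation. We leave open which analytic activations need just one node, and whether two nodes suffice when the edge has the same weight in every layer.

**Conclusion.** The function of an MLP always determines its PMLP at depth two, but need not beyond that. For standard smooth activations, one edge supplies all the missing information. For ReLU, the required graph grows with the width at the sharp rates in Table 1.

## Appendix A: Common Tools

Below, "graph" means test graph, and networks are regarded as functions on graphs. Networks of a given depth form a vector space containing the constants. The difference of two networks of width $m$ has width at most $2m$. For upper bounds, it therefore suffices to find a small graph on which a nonzero network is nonzero.

**Mixing.** Let $G_1,\dots,G_k$ have depth $l$, and let $(p_i)$ be a probability vector. Take their disjoint union and choose any node as root. Replace its row in $P_l$ by the $p$-weighted average of the original root rows. The resulting graph, written $\sum_ip_iG_i$, has $\sum_i|G_i|$ nodes. Every depth-$l$ network $u$ satisfies

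$$
u\Big(\sum_ip_iG_i\Big)=\sum_ip_i\,u(G_i). \tag{2}
$$

**Removing the last aggregation.** Let $F$ have depth $L\ge2$. Its last hidden pre-activations $u_i$ are networks of depth $L-1$. Write

$$
\Phi=A_L(\sigma(u))=b_0+\sum_ia_i\sigma(u_i).
$$

Then $F(G)$ is an average of values of $\Phi$ on the same nodes with different roots. Conversely, setting $P_L=I$ recovers $\Phi$. Hence $F$ vanishes on all graphs with at most $N$ nodes if and only if $\Phi$ does.

Absorb the constant $u_i$ into the bias. Group the others, putting two in the same class if one is an affine function of the other. This gives

$$
\Phi=b+\sum_{j=1}^Jg_j(v_j),\qquad g_j\in\mathcal S_\sigma. \tag{3}
$$

Here $J$ is at most the width, each $v_j$ is one of the nonconstant $u_i$, and no $v_j$ is an affine function of another.

**Block form.** Averaging commutes with affine maps. We may therefore specify a network by one-hidden-layer maps $\Psi_1,\dots,\Psi_{L-1}$, applied at each node:

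$$
y^{(1)}=P_1x,\qquad y^{(l+1)}=P_{l+1}\Psi_l(y^{(l)}),\qquad F=y_o^{(L)}.
$$

The width is the largest number of neurons in a block $\Psi_l$.

**Lemma 9.** *Consider networks of width at most $M$.*

*(i) Every value of the hidden vector $z^{(l)}$ is attained on a graph with at most $(M+1)^{l-1}$ nodes.*

*(ii) For $l\ge2$, every value of a depth-$l$ network is a convex combination of its values on graphs with at most $(M+1)^{l-2}$ nodes.*

*In both parts, the new features lie in the convex hull of the original ones.*

*Proof.* For (i) with $l=1$, use one node carrying the averaged feature. For $l>1$, the vector $z^{(l)}_o$ is a convex combination of the vectors $A_l\sigma(z^{(l-1)}_v)$. By Carathéodory's theorem, $M+1$ of them suffice. Realize each corresponding $z_v^{(l-1)}$ by induction, append $P_l=I$, and mix. For (ii), apply (i) to each $z_v^{(l-1)}$ and append $P_l=I$. ∎

## Appendix B: Proof for Propositions 1 and 2

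**Proposition 1.** Equivalent networks clearly agree on simple graphs. Conversely, suppose two networks differ on a test graph. By continuity, we may assume that its matrices are rational.

Let $n$ be a multiple of all denominators. Build an undirected tree whose root has type $(L,o)$. A vertex of type $(l,u)$ has feature $x_u$. If $l\ge1$, it has $nP_l(u,v)$ children of type $(l-1,v)$ for each $v$.

All hidden vectors on these trees are bounded uniformly in $n$. At an internal vertex, the mean over the closed neighborhood therefore differs from the mean over the children by $O(1/n)$. By induction on $l$, the layer-$l$ pre-activation at vertices of type $(l,u)$ converges uniformly to $z_u^{(l)}$. The networks thus differ at the root for large $n$. ∎

**Proposition 2.** If $L=2$ and $f$ is the MLP function, then

$$
F(G)=\sum_uP_2(o,u)\,f\Big(\sum_vP_1(u,v)x_v\Big).
$$

This proves the first claim.

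For softplus, put $s_a(x)=\sigma(x+\log a)=\log(1+ae^x)$. Then

$$
\sigma(s_4-s_2)+\sigma(s_1-s_3)=\log\frac{2+6e^x}{1+2e^x}+\log\frac{2+4e^x}{1+3e^x}=\log4.
$$

The left side is a reduced depth-three network of width four. Take two nodes with distinct features, let $P_1=P_3=I$, and let $P_2$ average the nodes. Since $s_4-s_2$ is strictly increasing and $\sigma$ is strictly convex, the output is less than $\log4$. For greater depth, append identity blocks $t=\sigma(t)-\sigma(-t)$. ∎

## Appendix C: Proof for Theorem 3

**Lemma 10.** *Let $w_1,\dots,w_J$ be nonzero, pairwise nonproportional analytic functions on a connected open set. Then $w_1^k,\dots,w_J^k$ are linearly independent for all sufficiently large integers $k$.*

*Proof.* None of the functions $w_j$ or $w_j\nabla w_i-w_i\nabla w_j$, $i\ne j$, vanishes identically. By analyticity, there is a point at which none vanishes. Choose a line through it along which the numbers $\rho_j=w_j'/w_j$ at that point are distinct. At this point,

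$$
(w_j^k)^{(r)}=w_j^k\big(k^r\rho_j^r+O(k^{r-1})\big),\qquad 0\le r<J.
$$

The Wronskian divided by $k^{J(J-1)/2}\prod_jw_j^k$ thus tends to the nonzero Vandermonde determinant of the $\rho_j$. ∎

### C.1 Part (a)

The space $\mathcal S_\sigma$ is translation invariant. If it contained a polynomial of degree at least two, finite differences would show that it contains $t^2$. Hence all polynomials in $\mathcal S_\sigma$ are affine.

We prove by induction on $L$, for all widths at once, that a network vanishing on all probes is zero. For $L=1$, taking $\lambda_1=1$ gives $A_1=0$.

Let $L\ge2$. Taking $\lambda_L=1$ shows that the function $\Phi$ in (3) vanishes on all probes of depth $L-1$. Write their parameters as $\zeta=(x,\lambda_1,\dots,\lambda_{L-2})$ and $t=\lambda_{L-1}$. The anchor is unaffected by the root, so

$$
v_j(\zeta,t)=c_j+t\,w_j(\zeta).
$$

Here $c_j$ is the value of $v_j$ on the single node $x_0$, and $w_j$ is analytic.

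If $w_j=0$, the depth-$(L-1)$ network $v_j-c_j$ vanishes on all probes. If $w_j=\alpha w_i$ with $i\ne j$, the same holds for $v_j-c_j-\alpha(v_i-c_i)$. By induction, either identity would hold on all graphs, contrary to the choice of the $v_j$. The $w_j$ therefore satisfy the hypotheses of Lemma 10.

Differentiate $\Phi=0$ a total of $k\ge2$ times in $t$ at $t=0$:

$$
\sum_jg_j^{(k)}(c_j)\,w_j(\zeta)^k=0\qquad\text{for all }\zeta. \tag{4}
$$

By Lemma 10, $g_j^{(k)}(c_j)=0$ for every $j$ and all large $k$. Each $g_j$ is analytic on $\mathbb R$, so it is a polynomial, and hence affine.

By (3), $\Phi$ is now itself a network of depth $L-1$. It vanishes on all probes, so it is zero by induction. Thus $F=0$. ∎

### C.2 Part (b)

If $t^2\in\mathcal S_\sigma$, then $t\in\mathcal S_\sigma$ too. By polarization, a sufficiently wide block can compute any quadratic map.

Put $n=L-1$ and use input coordinates $x^0,\dots,x^n$. The network carries $x^1,\dots,x^n$ and one coordinate $g_\pi$ for each permutation $\pi$ of $\{1,\dots,n\}$. Initially $g_\pi=x^0$. Block $j$ multiplies $g_\pi$ by the current value of $x^{\pi(j)}$ and passes on the $x^i$. After its multiplication, the last block outputs $\sum_\pi\operatorname{sgn}(\pi)g_\pi$.

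Fix the matrices and the feature column $x^0$. The output is an alternating multilinear function of the columns $x^1,\dots,x^n\in\mathbb R^N$. It therefore vanishes whenever $N<n$.

Now take nodes $0,\dots,n$ carrying the standard basis vectors, with root $0$. Nodes $1,\dots,n$ aggregate only themselves, so their $g_\pi$ stay zero. In layer $j\le n$, the root averages itself and node $j$. Set $P_L=I$.

At block $j$, the root has $x^i>0$ for $1\le i\le j$ and $x^i=0$ for $i>j$. Only a permutation with $\pi(j)\le j$ for all $j$ can contribute, and this is the identity. The output is positive. Comparing with the zero network gives $N_\sigma(L,m)\ge n$ for large $m$. ∎

## Appendix D: Proof for Corollaries 4 and 5

**Corollary 4(a).** Let $E(\theta,\xi)$ be the difference between student $\theta\in\mathbb R^p$ and the teacher on the probe $\xi\in\Omega=\mathbb R^d\times(0,1)^L$. It is jointly analytic.

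If the student is not equivalent to the teacher, Theorem 3 gives $E(\theta,\cdot)\not\equiv0$. Each zero $\xi$ then has finite order, so some multi-index $\beta$ satisfies

$$
\partial_\xi^\beta E(\theta,\xi)=0,\qquad\nabla_\xi\partial_\xi^\beta E(\theta,\xi)\ne0.
$$

Put $n=p+1$ and fix $\beta_1,\dots,\beta_n$. The tuples $(\theta,\xi_1,\dots,\xi_n)$ satisfying these conditions form a smooth manifold of codimension $n$, because the $n$ gradients are independent. Its dimension is $n\dim\Omega-1$, so its projection to $\Omega^n$ has measure zero. A countable union over the multi-indices finishes the proof. ∎

**Corollary 4(b).** We use the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4). If $f,g$ are continuous subanalytic functions on a compact subanalytic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|\le C|f|^\alpha$ for some $C,\alpha>0$.

Let $f$ be the supremum over probes and $g$ the supremum over all graphs, as functions of the parameters of both networks. By Lemma 9(ii), $g$ can be computed on graphs with at most $(2m+1)^{L-2}$ nodes, or on one node if $L=1$. Both functions are thus maxima of the absolute value of an analytic function over a compact semialgebraic set. They are continuous and subanalytic.

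If $f=0$, analyticity gives agreement on all probes, and Theorem 3 gives $g=0$. ∎

**Corollary 5.** Each listed activation satisfies $\sigma(-t)=\pm\sigma(t)+\text{an affine function}$. We first check that the functions $\sigma(a_it+b_i)$, for distinct pairs $(a_i,b_i)$ with $a_i>0$, are linearly independent modulo affine functions. Differentiate a putative relation twice and discard terms with zero coefficient.

- For the first four activations, $\sigma''$ is meromorphic with poles exactly at the odd multiples of $\mathrm i\omega$, for some $\omega>0$. A term with the largest $a_i$ has a pole at $(\mathrm i\omega-b_i)/a_i$ that no other term shares.
- For GELU, $\sigma''(t)$ is proportional to $(2-t^2)e^{-t^2/2}$. One term dominates all others as $t\to+\infty$.

Both cases give a contradiction. We deduce the following statement.

$(*)$ *Let $u_i$ be nonconstant depth-$l$ networks, distinct up to sign. If $\sum_ic_i\sigma(u_i)$ equals a depth-$l$ network, then all $c_i=0$.*

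Indeed, group the terms as in (3). A depth-$l$ network is affine in the last probe weight, so (4) still holds. Each $g_j$ is therefore affine, and the independence just proved gives $c_i=0$.

In a reduced network, the pre-activations of each hidden layer are nonconstant and distinct up to sign. This is clear in the first layer. It passes to the next layer because, by $(*)$, a pre-activation determines its incoming affine map.

The two networks are equivalent by Theorem 3. We match their neurons from the output downward. Suppose two layer-$(l+1)$ pre-activations agree up to sign, and set $P_{l+1}=I$. In the resulting identity, merge the layer-$l$ neurons that agree up to sign across the two networks. This changes the identity only by a depth-$l$ network.

By $(*)$, every neuron occurring with nonzero weight has a partner in the other network. Every hidden neuron has a nonzero outgoing weight, so all of layer $l$ is matched. ∎

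## Appendix E: Proof for the Upper Bounds in Theorems 6–8

**Lemma 11.** *Let $\ell_0,\dots,\ell_r$ be nonconstant affine functions on an open convex set $\Omega$, with $\nabla\ell_j$ not parallel to $\nabla\ell_0$ for $j\ge1$. If continuous functions $f_j$ satisfy $\sum_jf_j(\ell_j)=0$ on $\Omega$, then $f_0$ is a polynomial on $\ell_0(\Omega)$.*

*Proof.* For $j\ge1$, choose $e_j$ with $\nabla\ell_j\cdot e_j=0$ and $\nabla\ell_0\cdot e_j=1$. Applying $\partial_{e_1}\cdots\partial_{e_r}$ in the sense of distributions gives $f_0^{(r)}=0$. ∎

Fix the hidden layers of the difference of the two networks. Their width is at most $M=2m$. Let $\mathcal V_l$ be the space of depth-$l$ networks consisting of the first $l-1$ of these layers and any final affine map.

Let $n_l$ be the least $n$ such that every nonzero member of $\mathcal V_l$ is nonzero on some graph with at most $n$ nodes. By Proposition 2, $n_2=1$. Put

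$$
K=\lfloor\log_2M\rfloor,\qquad K'=\max\Big\{k:\tbinom{k}{\lfloor k/2\rfloor}\le M\Big\}=\log_2M+O(\log\log M).
$$

We claim that for $l\ge3$,

$$
n_l\le\max\big\{\,2(M+1)^{l-3}+Kn_{l-1},\ \ (K'+1)\,n_{l-1}\big\}. \tag{5}
$$

Take a nonzero member of $\mathcal V_l$ and write its $\Phi$ as in (3), with $J\le M$ and $v_j\in\mathcal V_{l-1}$. Call a graph of depth $l-1$ *small* if it has at most $n_{l-1}$ nodes. Any affine relation among the $v_j$ that holds on small graphs holds on all graphs. By (2), the range of each $v_j$ is an interval.

**Case 1: some $g_j$ is not a polynomial on the range of $v_j$.** Then it is not a polynomial on some compact subinterval. By Lemma 9(ii), there are graphs $G_0,G_1$, each with at most $(M+1)^{l-3}$ nodes, whose values of $v_j$ enclose that subinterval. Thus

$$
t\longmapsto g_j\big(v_j((1-t)G_0+tG_1)\big)
$$

is not a polynomial on $[0,1]$.

Let $\mathcal I$ be the set of all indices with this property for the pair $G_0,G_1$. For each $j\in\mathcal I$, rescale $v_j$ affinely and adjust $g_j$ so that $v_j(G_0)=0$ and $v_j(G_1)=1$. These normalized functions are pairwise distinct.

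We now halve $\mathcal I$ repeatedly. While at least two indices remain, choose a small graph on which their $v_j$ are not all equal. Keep the smallest nonempty class of indices sharing a value. After $k\le K$ steps, using graphs $G_2,\dots,G_{k+1}$, a single index $j_*$ remains. For every other $j\in\mathcal I$, the function $v_j$ differs from $v_{j_*}$ on one of these graphs.

By (2), all $v_j$ are affine on the simplex of mixing weights for $G_0,\dots,G_{k+1}$. Collect $b$ and every term for which $v_j$ is an affine function of $v_{j_*}$ on this simplex. Write their sum as $f_0(v_{j_*})$.

No other index of $\mathcal I$ is collected, since the normalization would force $v_j=v_{j_*}$ on the simplex. On $[0,1]$, the function $f_0$ is therefore $g_{j_*}$ plus a polynomial, so it is not a polynomial. By Lemma 11, $\Phi$ is nonzero somewhere on the simplex. The corresponding mixture has at most $2(M+1)^{l-3}+Kn_{l-1}$ nodes.

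**Case 2: every $g_j$ is a polynomial on the range of $v_j$.** Replace each $g_j$ by that polynomial. Choose small graphs $G_0,\dots,G_r$ whose vectors $(v_j(G_i))_j$ affinely span all vectors $(v_j(G))_j$. Since $\Phi\ne0$, the polynomial

$$
Q(t)=b+\sum_jg_j\Big(v_j(G_0)+\sum_{i=1}^rt_i\big(v_j(G_i)-v_j(G_0)\big)\Big)
$$

is nonzero. If $Q(0)\ne0$, the graph $G_0$ suffices.

Otherwise, take a nonzero homogeneous component $R$ of $Q$. It is a linear combination of at most $M$ powers of linear forms, all of the same degree. Suppose its lexicographically leading monomial involves $k$ variables.

For each subset of $\lfloor k/2\rfloor$ of these variables, differentiate $R$ once in each variable of the subset. The resulting polynomials have distinct leading monomials, so they are linearly independent. They all lie in the span of at most $M$ powers of the same linear forms. Hence $k\le K'$.

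Setting the other variables to zero preserves this monomial and leaves $Q$ nonzero. It is then nonzero somewhere on the corresponding simplex. This gives a mixture of at most $K'+1$ small graphs on which $\Phi\ne0$, and proves (5).

**Consequences.** For $l=3$, (5) gives $n_3\le\max\{K+2,K'+1\}$. For fixed $l\ge4$, induction gives $n_l\le(2+o(1))M^{l-3}$. This proves Theorem 6.

For ReLU, each $g_j$ is piecewise linear. In Case 2 it is therefore affine on the range of $v_j$, so $\Phi\in\mathcal V_{l-1}$ and $n_{l-1}$ nodes suffice. Thus $n_3\le K+2=\lfloor\log_2m\rfloor+3$, the upper bound in Theorem 7.

Suppose in addition that both networks are switching. In Case 1, some $g_j$ has a kink at a point $\tau$. One of the pre-activations is then a nonzero multiple of $v_j-\tau$. It takes both signs on one-node graphs, so $G_0$ and $G_1$ can each have one node. Hence $n_l\le2+Kn_{l-1}$, which gives $n_L\le(K+2)^{L-2}$, the upper bound in Theorem 8. ∎

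## Appendix F: Proof for the Lower Bounds in Theorems 7 and 8

Let $\sigma$ be ReLU and write $[k]=\{1,\dots,k\}$. Matrices not specified in a construction are the identity. For integers $a$, define the hat functions

$$
\tau_a(x)=\max\{0,1-2|x-a|\}=\sigma(2x-2a+1)-2\sigma(2x-2a)+\sigma(2x-2a-1).
$$

At most one hat is nonzero at any $x$, and $n$ consecutive hats use $2n+1$ neurons. Define also the gate

$$
\Gamma(z;t_1,\dots,t_k)=\sum_{S\subseteq[k]}(-1)^{|S|}\,\sigma\Big(z-\sum_{i\in S}t_i\Big).
$$

If some $t_i=0$, the terms cancel in pairs and $\Gamma=0$. If $0\le z\le\min_it_i$, only the empty set contributes and $\Gamma=z$.

### F.1 Depth Three

Let $k=\lfloor\log_2m\rfloor+1$. Block 1 computes $\tau_0,\dots,\tau_k$, using $2k+3\le m$ neurons when $m\ge11$. Block 2 computes $\Gamma(t_0;t_1,\dots,t_k)$ from their averages $t_0,\dots,t_k\ge0$. Splitting the sum by the parity of $|S|$ expresses this network as the difference of two networks of width at most $m$.

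On a graph with at most $k$ nodes, some hat vanishes at every node, so the difference is zero. Now take $k+1$ nodes with features $0,\dots,k$ and let $P_2$ be uniform. The difference is $1/(k+1)$. Hence $N_{\rm ReLU}(3,m)\ge k+1$. ∎

### F.2 Switching Networks

Put $s=L-2$ and use inputs $(x,z)\in\mathbb R^2$. Block 1 computes the hats $\tau_1(x),\dots,\tau_{k^s}(x)$. Each of the next $s$ blocks splits the values it receives into groups of $k$ and applies $\Gamma(z;\cdot)$ to each group. The coordinate $z$ is carried along separately as $\sigma(z)-\sigma(-z)$. The last block has one gate, which is the output.

The width is at most $\max\{2k^s+3,\ k^{s-1}2^k+2\}$. For

$$
k=\lfloor\log_2m-s\log_2\log_2m\rfloor,
$$

this is at most $m$ once $m$ is large.

The network is switching. Its first-layer pre-activations are nonconstant affine functions. On one node with $x=0$, all hats and gates vanish, so every later pre-activation is $\pm z$.

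On fewer than $k^s$ nodes, some hat vanishes at every node. So does each gate above it, including the output. Now take $k^s$ nodes with $x=1,\dots,k^s$ and $z=k^{-s}$, and let $P_2$ be uniform. Every gate equals $k^{-s}>0$.

Compare this network with the one that has the same hidden layers and $A_L=0$. This gives $N^{\rm sw}(L,m)\ge k^s=(1-o(1))(\log_2m)^{L-2}$. ∎

### F.3 Depth at Least Four

Put $s=L-3$ and $q=\lfloor(m-s)/(2s)\rfloor\ge2$. Use inputs $x=(x^1,\dots,x^s)\in\mathbb R^s$. The network carries vectors $p^i\in[0,1]^q$ and a penalty $e\ge0$.

- Block 1 outputs $p^i_a=\tau_a(x^i)$ for $i\in[s]$ and $a\in[q]$, together with $e=\sum_i(1-\sum_ap^i_a)$.
- For $j=1,\dots,s$, block $j+1$ receives the averages of $p^j,\dots,p^s,e$. It passes on $p^{j+1},\dots,p^s$ and replaces $e$ by
$$
e+\sum_a\sigma(1/q-p^j_a)+\sum_{i>j}\sum_a\min\{p^i_a,1-p^i_a\}. \tag{6}
$$
- The last block, number $s+2=L-1$, outputs $\sigma(\delta-e)$, with $\delta>0$ chosen below.

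We have $e=\sigma(e)$. For $p\in[0,1]$, we have $p=\sigma(p)$ and $\min\{p,1-p\}=\sigma(p)-\sigma(2p-1)$. Every block therefore uses at most $s(2q+1)\le m$ neurons.

Say that a node has *address* $(a_1,\dots,a_s)\in[q]^s$ if this is its input to block 1.

**Claim.** *Let $0\le j\le s$, and suppose a node has zero penalty after block $j+1$. Then its vectors $p^{j+1},\dots,p^s$ are standard basis vectors, with indices $a_{j+1},\dots,a_s$. Moreover, all $q^j$ addresses ending in these indices occur in the graph.*

For $j=0$, zero penalty forces every input coordinate to lie in $[q]$, which proves the claim.

Let $j\ge1$, and let $u$ have zero penalty after block $j+1$. Every $v$ with $P_{j+1}(u,v)>0$ has zero penalty after block $j$, so the induction hypothesis applies to it. The last sum in (6) vanishes, which forces all these nodes $v$ to share the indices $a_{j+1},\dots,a_s$. The first sum vanishes, which forces every value of $a_j$ to occur among them. This proves the claim.

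Taking $j=s$ shows that zero penalty after block $s+1$ requires $q^s$ nodes. Consider graphs with exactly $q^s-1$ nodes; smaller graphs can be padded with isolated nodes. The penalty at each node is a positive continuous function of the matrices and the outputs of block 1. These range over a compact set, so the penalty is at least some $\delta>0$. With this choice of $\delta$, the network vanishes on all graphs with fewer than $q^s$ nodes.

Finally, take the node set $[q]^s$, with each node's feature equal to its address. For $j=1,\dots,s$, let $P_{j+1}$ average over the $j$-th coordinate. All penalties vanish, and the output is $\delta$. Comparing with the zero network gives $N_{\rm ReLU}(L,m)\ge q^s$. ∎
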